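# THE BERNSTEIN–VON MISES THEOREM FOR THE PROPORTIONAL HAZARD MODEL WITH PROPORTIONALLY MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

We consider the proportional hazard model with a neutral to the right prior when the number $p$ of Gaussian covariates satisfies $p/n\to\kappa>0$ and no sparsity is assumed. Under a hierarchical ridge prior or $g$-prior with bounded scale, we prove a root-$n$ Bernstein–von Mises theorem, jointly for the baseline cumulative hazard function and finitely many coefficients of interest. For heavy-tailed priors on the scale we find a sharp threshold $\kappa^+\in(0,1)$. Below it the theorem holds for every gamma process prior. Above it, diffuse gamma process priors give a posterior that collapses onto the zero hazard, although the partial likelihood posterior remains valid.

**1. Introduction.** The usual Bayesian treatment of Cox's model [9] puts a process neutral to the right on the baseline distribution and a parametric prior on the regression coefficients [12, 13, 15]. Kim [14] gave this practice a frequentist foundation. For a fixed number of covariates, he proved the Bernstein–von Mises theorem jointly for the coefficients and the baseline cumulative hazard function (c.h.f.). His argument replaces the marginal likelihood by the partial likelihood near the true value, and then controls the tails of a posterior that is not log-concave. Later theorems, for other priors [4, 19] and for the partial likelihood posterior [17], also keep the number of covariates fixed.

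Priors are most needed when there are many covariates. If $p/n\to\kappa>0$, the maximum partial likelihood estimator is biased or does not exist [8, 27]. In generalized linear models of this size the posterior does not contract and the prior is not washed out [3, 22]. These results describe effects of order one, whereas the coverage of a credible interval for a treatment effect is decided at order $n^{-1/2}$. Root-$n$ inference in such generalized linear models is possible by the method of moments [7], but we know of no published Bernstein–von Mises theorem for the Cox model in this regime.

We show that both parts of Kim's argument have counterparts here, with opposite outcomes. The local part survives. Although the coefficient vector cannot be estimated consistently, credible sets for a treatment effect and credible bands for the baseline have asymptotically exact coverage. This holds for every fixed true coefficient vector with nonzero signal, and for $\kappa<1$ the covariance of the covariates need not be known. The tail part survives only up to a critical ratio $\kappa^+$. Beyond it, the marginal likelihood of a diffuse gamma process has a remote region that outweighs the neighborhood of the truth.

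The proof has three main steps. First, the partial likelihood is the exact likelihood of an auxiliary model to which the true model is contiguous. This gives root-$n$ concentration with no estimate of the coefficient vector. A different reference model with the same purpose appears in [21]. Second, we prove a central limit theorem for additive functionals of the conditional posterior of the coefficients. It uses the covariance representation of [11] in the manner of [6], and yields local asymptotic normality under loss of information, in the spirit of [16]. Third, we apply the change of variables method of [5] and invert the information operator as in frailty models [18]. The threshold is found by Gaussian comparison, as was the existence threshold in [27].

Section 2 describes the priors and the posterior. Section 3 states the results and gives examples. They are proved in Section 4 from four lemmas, which are established in the Appendix.

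**2. The priors and the posterior distribution.** Subject $i$ has covariates $Z_i\in R^d$, with $d$ fixed, and $W_i\in R^p$. The survival time satisfies

$$\Pr(X_i>t\mid Z_i,W_i)=\exp(-\Lambda(t)e^{\eta_i}),\qquad \eta_i=\beta^TZ_i+b^TW_i. \tag{1}$$

The data $D_n$ consist of $T_i=\min(X_i,C_i)$, $\delta_i=I(X_i\le C_i)$, $Z_i$ and $W_i$, $i\le n$. Let $W$ be the matrix with rows $W_i^T$. Put $q=\sum\delta_i$, $Y_i(t)=I(T_i\ge t)$, $Y=\sum Y_i$, and

$$S(t)=\sum_iY_i(t)e^{\eta_i},\qquad S_i=S(T_i),\qquad S_i^+=S_i-e^{\eta_i},\qquad L_n(\eta)=\prod_{\delta_i=1}e^{\eta_i}/S_i .$$

A priori, $\theta=(\beta,\gamma)$ has density $\pi$ on $R^d\times(0,\infty)$, and $b=\gamma\xi/\sqrt p$ with $\xi\sim N(0,\Omega^{-1})$ independent of $\theta$. The choice $\Omega=I$ is the ridge prior, and $\Omega=W^TW/n$ is Zellner's $g$-prior [26]. Independently, $1-e^{-\Lambda}$ is neutral to the right: $\Lambda$ is a pure jump process with independent increments and Lévy measure

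$$\nu(dt,dx)=k(t)g_t(x)x^{-1}\,dx\,dt,\qquad x>0. \tag{2}$$

Let $\hat g_t(u)=\int_0^\infty e^{-ux}g_t(x)\,dx$. The following is Theorem 2.1 of [14], due to [15], after the substitution $x\mapsto1-e^{-x}$.

THEOREM 2.1. *Suppose no failure time is tied with another observation and all $T_i\le\tau$.*

(i) *Given $\eta$ and $D_n$, $\Lambda$ is the sum of a process with Lévy measure $e^{-xS(t)}\nu(dt,dx)$ and of independent jumps at the failure times. The jump at $T_i$ has density proportional to $g_{T_i}(x)\int_{S_i^+}^{S_i}e^{-ux}du$.*

(ii) *The posterior of $(\theta,\xi)$ is proportional to the prior times*

$$\mathcal M(\eta)=e^{-\rho(\eta)}\prod_{\delta_i=1}\int_{S_i^+}^{S_i}\hat g_{T_i}(u)\,du,\qquad \rho(\eta)=\int_0^\tau k(t)\int_0^{S(t)}\hat g_t(u)\,du\,dt. \tag{3}$$

We write $\Pi$ for this posterior and $\Pi^*$ for the *partial likelihood posterior*. Under $\Pi^*$, $(\theta,\xi)$ has density proportional to the prior times $L_n(\eta)$. Given $\eta$, $\Lambda$ then consists only of independent exponential jumps with rates $S_i$ at the failure times.

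**3. Main results.** The true parameter is $(\beta_0,b_0,\Lambda_0)$, where $b_0$ is nonrandom and depends on $n$. The following conditions are in force throughout.

(A1) $\Lambda_0$ has a hazard rate $\lambda_0$ that is bounded and bounded away from zero on $[0,\tau]$.

(A2) The $(Z_i,C_i)$ are i.i.d., $Z_1$ is bounded, $C_1\le\tau$ and $\Pr(C_1=\tau)>0$. Given $C_1=\tau$, $Z_1$ does not lie in an affine hyperplane. Given the covariates, $X_i$ and $C_i$ are independent.

(A3) The $W_i$ are i.i.d. $N(0,\Sigma_n)$ and independent of the $(Z_i,C_i)$. Also $p/n\to\kappa\in(0,\infty)$ and $b_0^T\Sigma_nb_0=\gamma_0^2>0$.

(A4) Either (R) $\Sigma_n=\Omega=I$, or (G) $\kappa<1$, $\Sigma_n$ is any nonsingular matrix and $\Omega=W^TW/n$.

(A5) $\pi$ is continuous and positive at $\theta_0=(\beta_0,\gamma_0)$.

Case (R) covers any known covariance, by a linear transformation. For the prior process we use one condition.

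(C) $k$ is bounded and bounded away from zero. The quantities $g_t(x)$, $|g_t(x)-1|/x$ and $\int_1^\infty g_t(x)x^{-1}dx$ are bounded, uniformly in $t\le\tau$ and $x>0$.

Let $\hat\beta$ and $\hat\Lambda$ be the coordinatewise and pointwise posterior medians. We say that *the Bernstein–von Mises theorem holds* if every subsequence has a further subsequence along which

$$\mathcal L\big(\sqrt n(\beta-\hat\beta,\Lambda-\hat\Lambda)\mid D_n\big)\xrightarrow{d}\mathbb G\ \text{ in probability},\qquad \sqrt n(\hat\beta-\beta_0,\hat\Lambda-\Lambda_0)\xrightarrow{d}\mathbb G . \tag{4}$$

Convergence is in the uniform norm on $[0,\tau]$. Here $\mathbb G$ is a centered Gaussian element of $R^d\times C[0,\tau]$ whose law is nonrandom and whose finite-dimensional marginals at positive times are nonsingular.

THEOREM 3.1. (i) *The Bernstein–von Mises theorem holds for $\Pi^*$.*

(ii) *If* (C) *holds and $\pi$ has bounded support, then it holds for $\Pi$, with the same limit.*

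REMARK. By (4), equal-tailed credible intervals for $\beta_j$ and $\Lambda(t)$, and uniform credible bands around $\hat\Lambda$, have asymptotically their nominal coverage along the full sequence. No relation between the direction of $b_0$ and its prior is required.

EXAMPLE 1 (Beta process). Here $k(t)=c(t)\lambda^*(t)$ and $g_t(x)=xe^{-c(t)x}/(1-e^{-x})$. Condition (C) holds if $c$ and $\lambda^*$ are bounded and bounded away from zero. This includes Dirichlet processes whose base measure has such a hazard rate.

EXAMPLE 2 (Gamma process). With precision $c>0$ and prior guess $\Lambda^*=\int\lambda^*$, we have $k=c\lambda^*$ and $g_t(x)=e^{-cx}$. Condition (C) holds if $\lambda^*$ is bounded and bounded away from zero, which we assume from now on. Small $c$ is the usual way of expressing ignorance [13].

We now remove the bound on $\gamma$. Let $\mathrm E^\circ$ and $\mathrm P^\circ$ refer to one observation from the Cox model with parameter $(\theta_0,\Lambda_0)$ and covariate $U=(Z,V)$, where $V\sim N(0,1)$ is independent of $(Z,C)$. With a further independent $N\sim N(0,1)$, define

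$$\kappa^+=\inf_{a,f}\ \mathrm E^\circ\big[\delta\,(N+aV-f(T))^2+(1-\delta)(N+aV-f(T))_+^2\big]. \tag{5}$$

The infimum is over $a\in R$ and nonincreasing $f\ge0$. Clearly $\mathrm P^\circ(\delta=1)\le\kappa^+\le1-\mathrm P^\circ(\delta=0)/2$.

THEOREM 3.2. *Let $\Lambda$ have a gamma process prior with precision $c$, and let $\beta$ be bounded under $\pi$.*

(i) *If $\kappa<\kappa^+$, the Bernstein–von Mises theorem holds for $\Pi$, for every $c>0$ and every prior on $\gamma$ allowed by* (A5).

(ii) *Suppose $\kappa>\kappa^+$ and $\pi(x\le\gamma\le2x)=e^{-o(x)}$ as $x\to\infty$. For every $t\in(0,\tau)$ there is $c_0>0$ such that, for all $c<c_0$,*

$$\Pi(\Lambda(t)\le e^{-n/2}\mid D_n)\to1\quad\text{in probability.}$$

REMARK. The tail condition in (ii) holds for half-Cauchy and inverse gamma priors. By Theorem 3.1(i), $\Pi^*$ is valid under these same priors. So above $\kappa^+$ a diffuse gamma process no longer justifies the partial likelihood. The threshold can be low: if one subject in ten fails, then $a=0$ and $f=1$ give $\kappa^+<0.27$.

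REMARK. Condition (C) corresponds to exponent $\alpha=1$ in Kim's condition (C2). We do not obtain a closed form for the covariance of $\mathbb G$, which is why (4) is stated along subsequences. We do not treat $\kappa=\kappa^+$, non-Gaussian $W$, or dependence between $Z$ and $W$. The last restriction fits a randomized treatment.

**4. Proof of the main results.** The letter $C$ denotes constants that do not depend on $n$, and $|\cdot|$ is the Euclidean norm. Put $\iota=0$ in case (R) and $\iota=1$ in case (G). Write

$$B=W/\sqrt p,\qquad V=B\xi,\qquad U_i=(Z_i,V_i),\qquad \eta_i=\theta^TU_i .$$

Let $\vartheta=(\theta,\Lambda)$ and $v=(v_\theta,v_\Lambda)=\sqrt n(\vartheta-\vartheta_0)$, with the uniform norm $\|v\|$. Let $\mathbb B$ be the space of $v$ with $v_\Lambda$ continuous and $v_\Lambda(0)=0$, and let $K^\varepsilon$ be the $\varepsilon$-neighborhood of $K\subset\mathbb B$. Finally, $\psi(x)=e^x-1-x$ and $s(t)=\mathrm E^\circ[e^{\theta_0^TU}I(T\ge t)]\ge s(\tau)>0$.

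4.1. *Two auxiliary models.* Give $(\xi,W)$ the joint density proportional to $\exp(-\xi^T\Omega\xi/2-\operatorname{tr}(W^TW)/2)$. Then $\xi$ given $W$ has its prior law. Given $\xi$, the rows of $W$ are i.i.d. $N(0,(I+\iota\xi\xi^T/n)^{-1})$. After rotating $\xi$ onto the first axis,

$$W=[\sigma V^0,\,G],\qquad V=rV^0, \tag{6}$$

where $V^0$ and $G$ are independent standard Gaussian arrays, independent of $\xi$. In case (R), $\sigma=1$ and $pr^2\sim\chi^2_p$. In case (G), $1-\sigma^2=pr^2/n\sim\mathrm{Beta}(p/2,(n-p)/2)$. Thus $\sqrt n(r-1)$ has a nondegenerate centered normal limit, and $\limsup\mathrm Ee^{Cr^2}<\infty$ for every $C$. With $\sigma_n^2=1-\iota p/n$,

$$\Pr(|r-1|+|\sigma-\sigma_n|>x)\le Ce^{-nx^2/C},\qquad0<x\le1. \tag{7}$$

Let $P_\vartheta$ be the law under which the outcomes then follow (1), and put $P=P_{\vartheta_0}$. If two models differ only in their failure intensities $\alpha_i$ and $\alpha_i'$, the counting process likelihood [1] gives their Kullback–Leibler divergence:

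$$\mathrm{KL}=\mathrm E\int\sum_i\alpha_i\,\psi(\log(\alpha_i'/\alpha_i))\,dt. \tag{8}$$

We also use the entropy inequality $P(A)\le(\mathrm{KL}(P\|P')+\log2)/\log(1/P'(A))$.

Call a statistic *invariant* if it depends on $W$ only through $WW^T$ in case (R), or only through the column space of $W$ in case (G). Both posteriors of $(\vartheta,\eta)$ are invariant. In model (1), the law of an invariant statistic depends on $(b,\Sigma_n)$ only through the signal strength $(b^T\Sigma_nb)^{1/2}$. By (6), $P_\vartheta$ is then a mixture of such models with signal strength $\gamma r$. By (8), two bounded signal strengths $\gamma',\gamma''$ give a divergence of at most $Cn(\gamma'-\gamma'')^2$. Hence *$P$ and the true law are mutually contiguous on invariant events.* Convergence in probability may therefore be proved under either.

The second model, $Q_\theta$, has the same law of $(\xi,W,Z,C)$, but subject $i$ fails with intensity

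$$Y_i(t)e^{\eta_i}\,ns(t)\lambda_0(t)/S(t).$$

While someone is at risk, the total intensity is $ns\lambda_0$, whatever $\eta$ is. So the likelihood of the outcomes is $L_n(\eta)$ times a factor free of $(\theta,\xi)$. Consequently $\Pi^*$ is the exact posterior in the model $\{Q_\theta\}$. We extend $Q_\theta$ by drawing $\Lambda$ given $(\eta,D_n)$ as under $\Pi^*$.

Let $|\theta-\theta_0|\le n^{-1/2}$. By (8) and $\log u\le u-1$, with $S$ evaluated at $\theta_0$,

$$\mathrm{KL}(P\|Q_\theta)\le\mathrm E\int_0^\tau\Big\{\frac{(S-ns)^2}{ns}+\sum_iY_ie^{\theta_0^TU_i}\psi((\theta-\theta_0)^TU_i)\Big\}\lambda_0\,dt\le C .$$

The last step uses (7) and the independence of the subjects given $\xi$. Let $\bar Q$ be the mixture of $Q_\theta$ over $\pi$ conditioned on this ball. Then $\mathrm{KL}(P\|\bar Q)\le C$, so $P$ is contiguous to $\bar Q$. The ball has prior mass at least $n^{-(d+1)/2}/C$. Bayes' theorem therefore gives, for $f_n\ge0$ and any data event $\mathcal E$,

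$$\mathrm E_{\bar Q}\big[I_{\mathcal E}\,\Pi^*(f_n\mid D_n)\big]\le Cn^{(d+1)/2}\int\mathrm E_{Q_\theta}[f_nI_{\mathcal E}]\,\pi(\theta)\,d\theta. \tag{9}$$

LEMMA 1. *There are data events $\mathcal E_M$, $M\ge1$, with $\lim_M\liminf_nP(\mathcal E_M)=1$, on which $\sup_t|Y(t)/n-\mathrm P^\circ(T\ge t)|\le M/\sqrt n$. They have the following property. If $x=\min(1,|\theta-\theta_0|)\ge CM/\sqrt n$, then $Q_\theta(\mathcal E_M)$ and $\sup_\Lambda P_{\theta,\Lambda}(\mathcal E_M)$ are at most $Ce^{-nx^2/C}$.*

LEMMA 2. *Fix $M$ and $M'$. Under $Q_\theta$, on $\mathcal E_M$, and uniformly in $|\theta-\theta_0|\le M'/\sqrt n$:*

(i) *$\sup_t|S(t)/n-s(t)|$ and $n^{-1/2}\max_ie^{\eta_i}$ tend to zero in probability, and $\sum\delta_ie^{\eta_i}/S_i$ tends in probability to a constant;*

(ii) *$v$ is asymptotically tight, with limit points in $\mathbb B$.*

4.2. *Reduction to the partial likelihood.*

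PROPOSITION 4.1. (i) *For each $\varepsilon>0$ there are a compact $K\subset\mathbb B$ and $\varepsilon_n\to0$ such that $\limsup P\{\Pi^*(v\notin K^{\varepsilon_n}\mid D_n)>\varepsilon\}\le\varepsilon$.*

(ii) *Under the conditions of Theorem* 3.1(ii)*, draws from $\Pi$ and $\Pi^*$ can be coupled so that their values of $v$ differ by $o_P(1)$.*

PROOF. Use (9) with $\mathcal E=\mathcal E_M$ and $f_n\le1$. By Lemma 1, the contribution of $|\theta-\theta_0|>M'/\sqrt n$ vanishes as $M'\to\infty$, uniformly in large $n$. The rest is at most $CM'^{d+1}\sup_\theta\mathrm E_{Q_\theta}[f_nI_{\mathcal E_M}]$, with the supremum over the ball. Lemma 2 and the entropy inequality now give (i). They also show that Lemma 2(i) holds in $\Pi^*$-probability.

For (ii), write $\hat g_t(u)=(1+\omega_t(u))/u$. By (C), $|\omega_t(u)|\le C\min(1,u^{-1})$ and $|\omega_t'(u)|\le Cu^{-2}$. Let $\rho^*$ be $\rho$ with $ns(t)$ in place of $S(t)$. Then $\mathcal M$ is proportional to $wL_n$, where

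$$w=e^{\rho^*-\rho(\eta)}\prod_{\delta_i=1}\frac{S_ie^{-\eta_i}}{1+\omega_{T_i}(ns(T_i))}\int_{S_i^+}^{S_i}\hat g_{T_i}(u)\,du .$$

With $u_i=S_i/S_i^+$, we have $S_ie^{-\eta_i}\int_{S_i^+}^{S_i}du/u=\log u_i/(1-u_i^{-1})$. This equals $1+e^{\eta_i}/(2S_i)+O(e^{2\eta_i}/S_i^2)$ when $e^{\eta_i}/S_i$ is small. So Lemma 2(i) implies that $w$ tends in probability to a constant $w_\infty>0$.

The same expression is always at most $u_i^{1/2}$, and $\prod u_i\le S(0)/S(\tau)$. Hence

$$w\le C\Big(\frac{S(0)}{S(\tau)}\Big)^{1/2}\Big(1+\frac n{S(\tau)}\Big)^{C}\Big(1+C\min\Big(1,\frac1{S(\tau)}\Big)\Big)^n .$$

For a gamma process $\omega\le0$, and the last factor can be dropped. On $\mathcal E_M$, Jensen's inequality gives $S(\tau)\ge C^{-1}ne^{-C|\eta|/\sqrt n}$. Therefore

$$w\le C_R(S(0)/n)^{1/2}\ \text{ if }|\eta|\le R\sqrt n,\qquad w\le e^{Cn+C|\eta|},\qquad w\le Ce^{C|\eta|}\ \text{ for a gamma process}. \tag{10}$$

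For bounded $\theta$, (6) gives $\mathrm E_{Q_\theta}S(0)/n\le C$, and $\mathrm E_{Q_\theta}[e^{Cn+C|\eta|};|\eta|>R\sqrt n]\le e^{-n}$ for large $R$. Apply (9) to $f_n=|w-w_\infty|$. Use the Cauchy–Schwarz inequality and Lemma 1 outside the ball of radius $M'/\sqrt n$, and uniform integrability inside it. This gives $\Pi^*(|w-w_\infty|\mid D_n)\to0$. So the two posteriors of $(\theta,\xi)$ merge in total variation.

Given $\eta$, the first process in Theorem 2.1(i) has mean at most $C/S(\tau)=O_P(1/n)$. The density of the jump at $T_i$, relative to the exponential density with rate $S_i$, is proportional to

$$g_{T_i}(x)\frac{e^{xe^{\eta_i}}-1}{xe^{\eta_i}}=1+O\big(x(1+e^{\eta_i})e^{xe^{\eta_i}}\big).$$

The squared Hellinger distances thus sum to at most $C\sum_i(1+e^{\eta_i})^2/S(\tau)^2=o_P(1)$. □

4.3. *Proof of Theorem* 3.1. Define

$$F_n(\vartheta)=\log\int\exp\Big(\sum_i\{\delta_i\eta_i-\Lambda(T_i)e^{\eta_i}\}\Big)N(0,\Omega^{-1})(d\xi).$$

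Under $\Pi^*$, $\theta$ and the jumps of $\Lambda$ have Lebesgue density proportional to $\pi(\theta)e^{F_n(\vartheta)}$. Let $\mu$ be the conditional law of $\xi$ given $D_n$ under $P$, and let $\langle\cdot\rangle$ denote its expectation. Put

$$\Phi_v(\xi)=n^{-1/2}\sum_i\big\{v_\theta^TU_i(\delta_i-\Lambda_0(T_i)e^{\theta_0^TU_i})-v_\Lambda(T_i)e^{\theta_0^TU_i}\big\},$$

$$A(v)=\mathrm E^\circ\big[e^{\theta_0^TU}\{\tfrac12\Lambda_0(T)(v_\theta^TU)^2+v_\Lambda(T)v_\theta^TU\}\big].$$

LEMMA 3. *Every subsequence has a further subsequence along which the following holds, with a nonrandom bounded symmetric bilinear form $\mathcal V$ on $\mathbb B$. Let $K\subset\mathbb B$ be compact and $\varepsilon_n\to0$. Uniformly in $v\in K$ and $\|v_n-v\|\le\varepsilon_n$ with $\Lambda_0+v_{n,\Lambda}/\sqrt n\ge0$,*

$$F_n(\vartheta_0+v_n/\sqrt n)-F_n(\vartheta_0)=\langle\Phi_{v_n}\rangle-A(v)+\tfrac12\mathcal V(v,v)+o_P(1).$$

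*Also, uniformly in $v\in K$ and $\|v_n-v\|\le\varepsilon_n$, $n^{-1/2}\langle\Phi_{(0,v_{n,\Lambda})}\rangle=-\mathrm E^\circ[v_\Lambda(T)e^{\theta_0^TU}]+o_P(1)$.*

We work along such a subsequence. Let $h=(a,\varphi)$, with $a\in R^{d+1}$ and $\varphi$ of bounded variation. Put $\bar h=(a,\int_0^\cdot\varphi\,d\Lambda_0)$ and $\vartheta^h=(\theta+a/\sqrt n,\int_0^\cdot e^{\varphi/\sqrt n}d\Lambda)$. Define

$$\Delta_n(h)=\langle\Phi_{\bar h}\rangle+n^{-1/2}\sum_i\delta_i\varphi(T_i),$$

$$I(h,v)=\mathrm E^\circ\Big[e^{\theta_0^TU}\int_0^T(a^TU+\varphi)(v_\theta^TU\,d\Lambda_0+dv_\Lambda)\Big],\qquad J(h,v)=I(h,v)-\mathcal V(\bar h,v).$$

Integration by parts shows that $v\mapsto\int_0^\cdot\varphi\,dv_\Lambda$ is bounded in the uniform norm, so these forms extend to $v\in\mathbb B$. The variable $\Delta_n(h)$ is the conditional expectation of the score with $\xi$ observed, so its variance is bounded.

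If $\vartheta=\vartheta_0+v_n/\sqrt n$, then

$$\sqrt n(\vartheta^h-\vartheta_0)=v_n+\bar h+n^{-1/2}\Big(0,\int_0^\cdot\varphi\,dv_{n,\Lambda}+\tfrac12\int_0^\cdot\varphi^2d\Lambda_0\Big)+O(n^{-1}).$$

Apply Lemma 3 at $\vartheta^h$ and at $\vartheta$, and use the linearity of $\Phi_v$ in $v$. With the same uniformity,

$$F_n(\vartheta^h)-F_n(\vartheta)+n^{-1/2}\sum_i\delta_i\varphi(T_i)=\Delta_n(h)-J(h,v)-\tfrac12J(h,\bar h)+o_P(1). \tag{11}$$

*The sampling law of $\Delta_n$.* At $\vartheta=\vartheta_0$, the left side of (11) is the log likelihood ratio of the data under $P_{\vartheta_0^h}$ against $P$. These laws are contiguous by (8). By Le Cam's first lemma, every weak limit $\Delta$ of $\Delta_n(h)$ satisfies $\mathrm Ee^{t\Delta}=e^{t^2J(h,\bar h)/2}$ for all $t$. So $J(h,\bar h)\ge0$ and $\Delta_n(h)\xrightarrow{d}N(0,J(h,\bar h))$.

*Invertibility of $J$.* On $\mathcal H=R^{d+1}\times L_2(\Lambda_0)$, the form $I(h,\bar h')$ is bounded. It is coercive, because $(1,U)$ is nondegenerate on $\{T=\tau\}$. The map $h\mapsto\bar h$ is compact from $\mathcal H$ into $\mathbb B$. So the Fredholm alternative applies to $J$.

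Let $\ell(v)=a_0^Tv_\theta+\sum_jc_jv_\Lambda(t_j)$ be a finite linear combination. Suppose $h\in\mathcal H$ solves $J(h,\bar h')=\ell(\bar h')$ for all $h'$. Taking $h'=(0,\varphi')$ gives, almost everywhere,

$$s(t)\varphi(t)=-\mathrm E^\circ[a^TUe^{\theta_0^TU}I(T\ge t)]+m([t,\tau])+\sum_jc_jI(t\le t_j),$$

where $m$ is the finite signed measure that represents $\mathcal V(\bar h,(0,\cdot))$. So $\varphi$ has bounded variation.

Suppose now that $\ell=0$. Then $J(h,\bar h)=0$, and by (11) the data laws under $P_{\vartheta_0^{th}}$ and $P$ merge in total variation, for every $t$. If $a\ne0$, this contradicts Lemma 1 for large $t$. If $a=0$, the mean of $Y(u)/\sqrt n$ moves by $-ts(u)\int_0^u\varphi\,d\Lambda_0+o(1)$, while its variance stays asymptotically bounded uniformly in $t$. Hence $\int_0^u\varphi\,d\Lambda_0=0$ for all $u$, and $h=0$.

Thus $J$ is invertible. Each $\ell$ has a unique solution $h_\ell$, linear in $\ell$. By density, $J(h_\ell,v)=\ell(v)$ on all of $\mathbb B$. Let $\mathbb G$ be the centered Gaussian process with $\operatorname{Var}\ell(\mathbb G)=J(h_\ell,\bar h_\ell)$. This variance is positive unless $\ell$ vanishes on $\mathbb B$.

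*The posterior law.* The Jacobian of $\vartheta\mapsto\vartheta^h$ is $\exp(n^{-1/2}\sum\delta_i\varphi(T_i))$. Change variables by $th_\ell$, $|t|\le1$, and use (11) and (A5). For $\mathcal A=\{v\in K^{\varepsilon_n}\}$,

$$\Pi^*\big(I_{\mathcal A}\,e^{t(\Delta_n(h_\ell)-\ell(v))}\mid D_n\big)=e^{t^2\operatorname{Var}\ell(\mathbb G)/2+o_P(1)}\,\Pi^*(\mathcal A^{th_\ell}\mid D_n).$$

Take a compact set from Proposition 4.1(i), add the segment $[-1,1]\bar h_\ell$ to it, and enlarge $\varepsilon_n$ by $C/\sqrt n$. Then $\mathcal A$ and all its images $\mathcal A^{th_\ell}$ have posterior probability close to one. By the continuity theorem for Laplace transforms,

$$\mathcal L(\ell(v)-\Delta_n(h_\ell)\mid D_n)\xrightarrow{d}\ell(\mathbb G)\quad\text{in probability}. \tag{12}$$

By Proposition 4.1(ii), both (12) and the tightness of $v$ hold for $\Pi$ as well.

*The medians.* Let $\hat v$ be the pointwise posterior median of $v$. By (12), $\ell(\hat v)=\Delta_n(h_\ell)+o_P(1)$ for every $\ell$. To see that $\hat v$ is asymptotically equicontinuous, take a grid so fine that $v_\Lambda$ oscillates by at most $\varepsilon$ on every cell, with posterior probability at least $1-\varepsilon$. On each cell, $\hat v_\Lambda$ then lies between the $(\frac12\pm\varepsilon)$-quantiles of $v_\Lambda$ at an endpoint, up to $\varepsilon$. By (12), these quantiles are within $C\varepsilon+o_P(1)$ of the median at that endpoint. Hence (4) holds under $P$.

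*Fixed coefficients.* The first statement of (4) and the tightness of $\hat v$ pass to the true law by contiguity. For the second statement, let $\ell$ not involve $\gamma$. Let $f_n(u)=\mathrm Ee^{i\ell(\hat v)}$ in model (1) with signal strength $\gamma_0+u/\sqrt n$. By (8) and Pinsker's inequality, the $f_n$ are uniformly Lipschitz on bounded sets.

Take $h=((0,u),0)$, which shifts only $\gamma$. By Le Cam's third lemma, $\ell(\hat v)$ still converges to $\ell(\mathbb G)$ under $P_{\vartheta_0^h}$, since $J(h_\ell,\bar h)=\ell(\bar h)=0$. That law is the mixture over the signal strengths $(\gamma_0+u/\sqrt n)r$. So every locally uniform limit $f$ of the $f_n$ satisfies

$$\mathrm Ef(u+N')=e^{-\operatorname{Var}\ell(\mathbb G)/2}\quad\text{for all }u,$$

where $N'$ is the normal limit of $\gamma_0\sqrt n(r-1)$. Gaussian convolution is injective on bounded continuous functions, so $f$ equals this constant. Taking $u=0$ completes the proof. □

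4.4. *Proof of Theorem* 3.2. By invariance we may take $\Sigma_n=I$ and $b_0$ along the first axis, so that $W=[V^0,G]$. Let $\mathcal C_n$ be the cone of $x\in R^n$ for which some nonincreasing $f\ge0$ has $x_i=f(T_i)$ for the failures and $x_i\le f(T_i)$ for the censored subjects. Let $d_1$ be the $\ell_1$ distance.

LEMMA 4. *The following statements hold with probability tending to one.*

(i) *If $\kappa<\kappa^+$, then $d_1(Wb,\mathcal C_n)\ge C^{-1}(n/\log n)^{1/2}|Wb|$ for all $b$.*

(ii) *If $\kappa>\kappa^+$, then for a fixed $\varepsilon>0$ and a fixed bounded nonincreasing $f\ge0$ there is $b^*$ with $|b^*|\le C$ as follows. If $i$ is the $j$th failure, then $(Wb^*)_i=f(T_i)+\varepsilon(4-j/q)$. If $i$ is censored, then $(Wb^*)_i\le f(T_i)$.*

For the gamma process, (3) becomes

$$\mathcal M=e^{-\rho}\prod_{\delta_i=1}z_i,\qquad z_i=\log\frac{c+S_i}{c+S_i^+},\qquad \rho=c\int_0^\tau\log(1+S(t)/c)\,d\Lambda^*(t).$$

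Since $1-e^{-z}\le z\le(1+z)(1-e^{-z})$,

$$\frac{e^{\eta_i}}{c+S_i}\le z_i\le(1+z_i)\frac{e^{\eta_i}}{c+S_i}. \tag{13}$$

Let $\Pi_0$ denote the prior. With probability tending to one, the prior variances of the $V_i$ are at most $C$.

*Proof of* (i). It suffices to show that $\Pi(|\theta-\theta_0|>1\mid D_n)\to0$. Then $\pi$ may be restricted to this ball, so Proposition 4.1(ii) and Section 4.3 apply.

On $|\eta|\le\sqrt n\log^2n$, the last bound in (10) gives $w\le e^{o(n)}$. By Lemma 1 and (9), the $\Pi^*$-integral of $w$ over this set, with $|\theta-\theta_0|>1$, tends to zero. The full integral of $w$ is at least $w_\infty/2$ with probability tending to one. So this set is negligible under $\Pi$.

For larger $\eta$, put $f(t)=\max(0,\max_{T_j\ge t}\eta_j)$. Then $c+S_i\ge\min(c,1)e^{f(T_i)}$, $z_i\le C+|\eta|$ and $\sum\delta_i(f(T_i)-\eta_i)\ge d_1(\eta,\mathcal C_n)$. By (13), Lemma 4(i) and the boundedness of $\beta^TZ_i$,

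$$\log\mathcal M\le n\log(C+C|\eta|)-d_1(\eta,\mathcal C_n)\le-n(\log n)^{3/2}/C .$$

On the other hand, the set $\max|\eta_i|\le\log n$ has prior mass bounded below, and there (13) gives $\mathcal M\ge e^{-Cn\log n}$. So large $\eta$ is negligible too.

*Proof of* (ii). Here $c\le1$ and the constants $C$ do not depend on $c$. All bounds hold with probability tending to one.

We first bound $\int\mathcal M\,d\Pi_0$ from below. Let $\mathcal O$ be the set of $\xi$ for which $|V_i-(Wb^*)_i|$ is at most $\varepsilon/(4q)$ for the failures and at most $\varepsilon$ for the censored subjects. This is a symmetric set translated by $\xi^*=\sqrt p\,b^*$, and $\xi^{*T}\Omega\xi^*\le Cn$. The translation lowers the Gaussian measure by a factor of at most $e^{Cn}$. By Šidák's inequality [23], a symmetric box has centered Gaussian measure at least the product of the marginal probabilities. Hence $\Pi_0(\mathcal O)\ge e^{-Cn}n^{-q}$.

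On $\mathcal O$ all $V_i$ are at most $C$. The value of $V$ at the $j$th failure exceeds its value at the $(j+m)$th failure by at least $m\varepsilon/(2q)$. It also exceeds zero, and the value at every censored subject still at risk, by at least $\varepsilon$. For $n/c\le\gamma\le2n/c$ we therefore have $\rho\le Cn$ and, for every failure $i$,

$$(c+S_i^+)e^{-\eta_i}\le C\sum_{m\ge1}e^{-m\varepsilon/(2c)}+Cne^{-\varepsilon n/c}.$$

So $z_i\ge\varepsilon/(4c)$ when $c$ is small. By the tail condition on $\pi$,

$$\int\mathcal M\,d\Pi_0\ge c^{-q}n^{-q}e^{-Cn}. \tag{14}$$

Next we bound the part where $S(t)\le e^n$. By telescoping, $\log(1+S(u)/c)\ge\sum_{T_i\ge u}\delta_iz_i$, and so $\rho\ge c\sum\delta_i\Lambda^*(T_i)z_i$. For the $q(t)$ failures before $t$, use

$$(1+z)e^{-c\Lambda^*(T_i)z}\le c^{-1}(1+1/\Lambda^*(T_i)).$$

For the others, use $\prod(1+z_i)\le1+S(t)/c$. By (A1), $\sum\delta_i\log(1+1/\Lambda^*(T_i))\le Cn$. Thus (13) gives $\mathcal M\le c^{-q(t)-1}e^{Cn}L_n$ on $\{S(t)\le e^n\}$.

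Let $\eta^0$ be the true predictor. The ratio $L_n(\eta)/L_n(\eta^0)$ is the likelihood ratio of a model with the true total intensity, so its mean is at most one. Also $n^qL_n(\eta^0)\le e^{Cn}$. By Markov's inequality, $\int L_n\,d\Pi_0\le n^{-q}e^{Cn}$. With (14),

$$\Pi(S(t)\le e^n\mid D_n)\le c^{\,q-q(t)-1}e^{Cn}.$$

Since $(q-q(t))/n$ has a positive limit, this tends to zero for small $c$. On $\{S(t)>e^n\}$, Theorem 2.1(i) shows that $\Lambda(t)$ has conditional mean at most $Cne^{-n}$. Markov's inequality finishes the proof. □

## APPENDIX: PROOF OF THE LEMMAS IN SECTION 4

PROOF OF LEMMA 1. Take i.i.d. standard exponential variables $e_i$. Under $Q_\theta$, let $d\Lambda^Q=ns\,d\Lambda_0/S$ while someone is at risk, and $d\Lambda^Q=d\Lambda_0$ afterward. Let subject $i$ fail when $e^{\eta_i}\Lambda^Q$ reaches $e_i$. This produces the required intensities, and

$$Y_i(t)=I\big(C_i\ge t,\ e_i\ge\Lambda^Q(t)e^{\theta_r^TU_i^0}\big),\qquad\theta_r=(\beta,\gamma r),\quad U_i^0=(Z_i,V_i^0). \tag{15}$$

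Under $P_{\theta,\Lambda}$ the same holds with $\Lambda$ in place of $\Lambda^Q$.

Given $r$, the indicators $I(C\ge t,\ e\ge\lambda e^{\theta_r^TU^0})$, indexed by $(\lambda,t)$, form a VC class whose index does not depend on $\theta_r$. Multiply them by $(1,U^0)$. The empirical means are then uniformly within $x$ of their expectations, except with probability $Ce^{-nx^2/C}$ ([25], Theorems 2.14.1 and 2.14.5). At $t=\tau$ the expectation is

$$m(\lambda,\theta_r)=(m_1,m_Z,m_V)=\mathrm E\big[I(C=\tau)(1,U^0)\exp(-\lambda e^{\theta_r^TU^0})\big].$$

We use a moment statistic of the type in [7]:

$$\mathcal T=\Big(\frac{Y(\tau)}n,\ \frac1n\sum Y_i(\tau)Z_i,\ \frac{|\sum Y_i(\tau)W_i|^2-pY(\tau)}{n^2}\Big).$$

Since $G$ is independent of the outcomes, $|\sum Y_i(\tau)W_i|^2=\sigma^2(\sum Y_i(\tau)V_i^0)^2+Y(\tau)\chi^2_{p-1}$. By (7), except with probability $Ce^{-nx^2/C}$, we have $|r-1|\le x$, and $\mathcal T$ is within $Cx$ of $(m_1,m_Z,\sigma_n^2m_V^2)$ evaluated at $(\Lambda^Q(\tau),\theta_r)$.

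Let $\mathcal T^0$ be the value of this vector at $(\Lambda_0(\tau),\theta_0)$, and define

$$\mathcal E_M=\Big\{|\mathcal T-\mathcal T^0|+\sup_t|Y(t)/n-\mathrm P^\circ(T\ge t)|\le M/\sqrt n\Big\}.$$

The statement on $P(\mathcal E_M)$ follows.

As a function of $(\log\lambda,\theta)$, $m$ is the gradient of a concave function, whose Hessian is negative definite by (A2). Monotonicity along rays gives

$$|m(\lambda,\theta_r)-m(\Lambda_0(\tau),\theta_0)|\ge\min(1,|\theta_r-\theta_0|)/C\quad\text{for all }\lambda .$$

Also $m_V\le0$ always, and $m_V<0$ at the true value. So squaring $m_V$ changes only the constant in this bound. On $\mathcal E_M$, outside the exceptional event, we obtain $\min(1,|\theta-\theta_0|)\le C(x+M/\sqrt n)$. This is impossible when $x$ is a small multiple of the left side, which proves the lemma. □

PROOF OF LEMMA 2. By (15), $Y(t)/n$ is uniformly within $O_P(n^{-1/2})$ of $\mathrm E[I(C\ge t)\exp(-\lambda e^{\theta_r^TU^0})]$ at $\lambda=\Lambda^Q(t)$. This function decreases in $\lambda$, with slope bounded away from zero on bounded sets, uniformly in $t$. So on $\mathcal E_M$, $\sup|\Lambda^Q-\Lambda_0|=O_P(n^{-1/2})$.

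Now multiply the same VC class by $e^{\eta}$ and by $e^{2\eta}$. This gives $\sup|S/n-s|=O_P(n^{-1/2})$, and the uniform convergence of $S^{(2)}/n$, where $S^{(2)}=\sum Y_ie^{2\eta_i}$. The bound on $\max e^{\eta_i}$ follows from (6).

Stop all processes when $S$ falls below $ns/2$. The sum $\sum\delta_ie^{\eta_i}/S_i$ has compensator $\int S^{(2)}S^{-2}ns\,d\Lambda_0$, which converges. Its martingale part has predictable variation $O_P(1/n)$. This proves (i).

For (ii), $\sqrt n(\Lambda^Q-\Lambda_0)=\int_0^\cdot\sqrt n(ns/S-1)\,d\Lambda_0$ has Lipschitz constant $O_P(1)$. The process $\sqrt n(\Lambda-\Lambda^Q)$ is a martingale with jumps $\sqrt n\,e_i'/S_i$, where the $e_i'$ are standard exponential. Its predictable variation tends to $2\int_0^\cdot d\Lambda_0/s$, and the Lindeberg condition holds. By Rebolledo's theorem [1] it is tight with continuous limits. □

For Lemma 3 we need a central limit theorem under $\mu$. Let $m_n=(\log n)^{2/3}$. Let $\chi$ be smooth and nondecreasing, with $\chi(x)=x$ for $|x|\le m_n$, $|\chi|\le m_n+1$, and three derivatives bounded uniformly in $n$. A tilde means that each $V_i$ is replaced by $\chi(V_i)$. We have $\mu\propto e^{-H}$, where

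$$H(\xi)=(1-\iota)\frac{|\xi|^2}2+\sum_iu_i(V_i),\qquad u_i(x)=\iota\frac{p}{2n}x^2-\delta_i\gamma_0x+\alpha_ie^{\gamma_0x},\qquad\alpha_i=\Lambda_0(T_i)e^{\beta_0^TZ_i}.$$

By (6), the data event $\mathcal G=\{\|B\|\le C,\ \Omega\ge I/C\}$ has exponentially small complement. On it, $\nabla^2H\ge I/C$.

LEMMA A.1. *For each $v\in\mathbb B$ there are constants $\varsigma_n^2\ge0$ such that $\operatorname{Var}_\mu\tilde\Phi_v=\varsigma_n^2+o_P(1)$ and, for every $t$,*

$$\langle\exp(it(\tilde\Phi_v-\langle\tilde\Phi_v\rangle))\rangle=e^{-\varsigma_n^2t^2/2}+o_P(1).$$

PROOF. *Step 1: a covariance identity.* Write $\Phi=\tilde\Phi_v$. Let $d\xi_t=-\nabla H(\xi_t)\,dt+\sqrt2\,d\mathsf W_t$, where $\mathsf W$ is a Brownian motion. Let $\mathsf J_{t,s}=\partial\xi_t/\partial\xi_s$, and set

$$\Gamma_t=\nabla\Phi(\xi_t)^T\mathsf J_{t,0}\nabla\Phi(\xi_0),\qquad\Gamma(\xi_0)=\int_0^\infty\mathrm E[\Gamma_t\mid\xi_0,D_n]\,dt .$$

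The semigroup representation of the covariance [2, 11] gives $\operatorname{Cov}_\mu(\Phi,f(\Phi))=\langle\Gamma f'(\Phi)\rangle$ for smooth Lipschitz $f$. With $f(x)=e^{itx}$ this is a differential equation for the characteristic function. It bounds the two errors in the lemma by $(1+t^2)\langle|\Gamma-\varsigma_n^2|\rangle$.

Under $P$ the true $\xi$ has conditional law $\mu$. So it suffices to show that $\mathrm E[I_{\mathcal G}|\Gamma(\xi)-\varsigma_n^2|]\to0$, with the diffusion started at the true $\xi$.

On $\mathcal G$, $|\Gamma_t|\le n^{o(1)}e^{-t/C}$, so only $t\le t_n=\log^2n$ matters. By stationarity, $(D_n,\xi_t)$ has the law of $(D_n,\xi)$ for each $t$. Hence $\max_i|(B\xi_t)_i|\le m_n/2$ on a time grid of mesh $n^{-10}$, except with probability smaller than any power of $n$. Since $\mathrm E|\nabla H|^2\le Cn$, the increments between grid points are negligible with probability at least $1-1/n$. We may therefore replace $u_i'$ by $u_i'\circ\chi$ in the drift, at a cost of $n^{-1+o(1)}$. We do so from now on.

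The drift now has Jacobian $-\mathsf H_t$, where $\mathsf H_t=(1-\iota)I+B^T\mathsf D_tB$ and $\mathsf D_t\ge0$ is diagonal. In particular $\|\mathsf J_{t,s}\|\le1$. In the coordinates (6), $\xi_0$ is the point $\varrho\sqrt p$ on the first axis, where $\varrho=r/\sigma$. Thus $\Gamma_t$ is a smooth function of $G$, $\varrho$ and

$$\zeta_i=\big(W_{i1},\ \delta_i,\ \alpha_i,\ v_\beta^TZ_i,\ v_\Lambda(T_i)e^{\beta_0^TZ_i}\big),\qquad i\le n,$$

where $v_\beta$ is the $\beta$-component of $v_\theta$. Moreover $G$ is independent of $(\zeta,\varrho)$.

Let $(\zeta,\varrho)$ vary over the box where $|W_{i1}|\le\log n$, $\delta_i\in[0,1]$, $\alpha_i\in[0,C]$, and the other coordinates are bounded by $C$. The actual values lie in this box except with negligible probability. On the box, the clipped scalar functions and all the derivatives used below are at most $n^{o(1)}$.

Write $X\prec x_n$ if every $L_k$ norm of $X$, over $G$ and $\mathsf W$, is at most $n^{o(1)}x_n$. This is understood uniformly in the box, in $i$ and in times up to $t_n$. We have $\|B\|\prec1$ and $|\xi_t|\prec\sqrt n$. The vector $y_s=\mathsf J_{s,0}\nabla\Phi(\xi_0)$ satisfies $|y_s|\prec1$.

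*Step 2: delocalization.* We claim that

$$\max_i|(By_s)_i|\prec n^{-1/2}. \tag{16}$$

Fix $i$, and let $\partial$ denote the Jacobian with respect to the row $G_i$. The linear equation for $\partial\xi_s$ has two forcing terms. One is the coordinate embedding multiplied by $-u_i'/\sqrt p$. The other has rank one and norm $\prec1$. Since the propagators are contractions,

$$\partial(B\xi_s)=A_1+A_2,\qquad\|A_1\|\prec n^{-1/2},\qquad\|A_2\|_*\prec1,$$

where $\|\cdot\|_*$ is the nuclear norm.

Let $y_s'$ solve the same equation as $y_s$, namely $dy/ds=-\mathsf H_sy$, with the same initial value but with the $i$th entry of $\mathsf D_s$ set to zero. The vector $B\xi_0$ does not depend on $G$. So $\partial y_0'$ is the embedding multiplied by a scalar $\prec n^{-1}$, and $\|\partial y_0'\|_*\prec1$.

The equation for $\partial y_s'$ has forcing term $-B^T\mathsf E\,(A_1+A_2)$. Here $\mathsf E$ is diagonal with entries at most $n^{o(1)}|(By_s')_j|$, so $\|\mathsf E\|\prec1$ and $\|\mathsf E\|_*\prec\sqrt n$. It follows that $\|\partial y_s'\|_*\prec1$.

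Meyer's inequality ([20], Proposition 1.5.8) states that, for a standard Gaussian vector $g$ and a smooth vector field $y(g)$,

$$\|g^Ty-\operatorname{div}y\|_{L_k}\le C_k\big(\||y|\|_{L_k}+\|\|\partial y\|_F\|_{L_k}\big),$$

with $C_k$ independent of the dimension. Apply it to $G_i$ and the last $p-1$ coordinates of $y_s'$. The nuclear norm bounds both the trace and the Frobenius norm. We obtain $(By_s')_i\prec n^{-1/2}$.

Finally, with $o=(By_s)_i$ and $o'=(By_s')_i$,

$$\tfrac12\tfrac d{ds}|y_s-y_s'|^2\le-\mathsf D_{s,ii}\,o(o-o')\le\mathsf D_{s,ii}\,o'^2/4 .$$

So $|y_s-y_s'|\prec n^{-1/2}$, and $(By_s)_i\prec n^{-1/2}$. Since moments of all orders are controlled, (16) follows.

*Step 3: a Lipschitz bound.* Let a dot denote the derivative along a variation with $(|\dot\zeta|+\|\dot G\|_F)/\sqrt n+|\dot\varrho|\le1$. The following bounds hold for the supremum over such variations.

We have $\|\dot B\|\le C$. The linear equation for $\dot\xi_s$ gives $|\dot\xi_s|\prec\sqrt n$. Hence $|(\nabla\Phi(\xi_s))^{\cdot}|\prec1$ and $\|\dot{\mathsf D}_s\|_F\prec\sqrt n$. Put $z_s=\mathsf J_{t,s}^T\nabla\Phi(\xi_t)$, so that $|z_s|\prec1$. Duhamel's formula gives

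$$\dot\Gamma_t=(\nabla\Phi(\xi_t))^{\cdot\,T}y_t+z_0^T(\nabla\Phi(\xi_0))^{\cdot}-\int_0^tz_s^T\big(\dot B^T\mathsf D_sB+B^T\mathsf D_s\dot B+B^T\dot{\mathsf D}_sB\big)y_s\,ds .$$

The last part of the integrand is at most $|Bz_s|\,\|\dot{\mathsf D}_s\|_F\max_i|(By_s)_i|$, which is $\prec1$ by (16). The other terms are also $\prec1$. So $\dot\Gamma_t\prec1$.

*Step 4: concentration.* By Step 3 and the Gaussian Poincaré inequality, the variance over $G$ of $\mathrm E[\Gamma_t\mid G,\zeta,\varrho]$ is at most $n^{-1+o(1)}$. The function $\mathrm E[\Gamma_t\mid\zeta,\varrho]$ is symmetric in the $\zeta_i$. It is $n^{o(1)}$-Lipschitz for the distance $|\zeta-\zeta'|/\sqrt n+|\varrho-\varrho'|$.

Given $\xi$, the $\zeta_i\in R^5$ are i.i.d. Their law is within total variation distance $C(|r-1|+|\sigma-\sigma_n|)$ of a nonrandom law. Take two independent copies of $(\zeta,\varrho)$ and match their points within cubes of side $n^{-1/20}$. By (7), their expected distance after this permutation is at most $n^{-1/20+o(1)}$.

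So $\mathrm E[\Gamma_t\mid\zeta,\varrho]$ is within $n^{-1/20+o(1)}$ of a constant in $L_1$. Integrating over $t\le t_n$ gives the constants $\varsigma_n^2$. They may be taken nonnegative because $\langle\Gamma\rangle$ is a variance. □

PROOF OF LEMMA 3. Work on $\mathcal G$. We have $F_n(\vartheta_0+v/\sqrt n)-F_n(\vartheta_0)=\log\langle e^{\Phi_v+R_v}\rangle$, where, with $x_i=v_\theta^TU_i/\sqrt n$,

$$R_v=-\sum_ie^{\theta_0^TU_i}\{\Lambda_0(T_i)\psi(x_i)+n^{-1/2}v_\Lambda(T_i)(e^{x_i}-1)\}.$$

Since $\langle\cdot\rangle$ is a conditional expectation under $P$, $\mathrm E\langle e^{C|V_i|}\rangle$ is bounded, and $L_1$ laws of large numbers under $P$ carry over to $\langle\cdot\rangle$. This gives the second statement of the lemma. It also gives, with the stated uniformity,

$$\langle\tilde R_{v_n}\rangle=-A(v)+o_P(1),\qquad\langle\tilde\Phi_{v_n}\rangle=\langle\Phi_{v_n}\rangle+o_P(1),\qquad\langle|\nabla\tilde\Phi_v|^2\rangle\le O_P(1)\|v\|^2 .$$

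Let $\mu_f\propto e^f\mu$ and $\mathcal K(f)=\log\langle e^{f-\langle f\rangle}\rangle=\mathrm{KL}(\mu\|\mu_f)$. If $\nabla^2(H-f)\ge I/C$, the logarithmic Sobolev inequality for $\mu_f$ [2] gives

$$\mathcal K(f)\le C\langle|\nabla f|^2\rangle. \tag{17}$$

This applies to $f=\Phi_{v_n}+R_{v_n}$, because $H-f$ is the potential belonging to a nonnegative $\Lambda$. It also applies to bounded linear combinations of $\tilde\Phi_v$ and $\tilde R_v$, whose Hessians have norm at most $n^{-1/2+o(1)}$.

*Removing the tildes.* Let $f$ be $\Phi_{v_n}+R_{v_n}$ or its clipped version. By (17), $\mathcal K(f)=O_P(1)$ uniformly. The set $\{\max|V_i|\le m_n/2\}$ has $\mu$-probability $1-o_P(1)$. By the entropy inequality, its $\mu_f$-probability is bounded below in probability. The function $\max|V_i|$ is $C$-Lipschitz in $\xi$. Concentration for the strongly log-concave $\mu_f$ then gives $\mu_f(\max|V_i|\le m_n)=1-o_P(1)$. The two versions of $f$ agree on this set, so their values of $\log\langle e^f\rangle$ differ by $o_P(1)$.

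*Pointwise limit.* By Poincaré's inequality, $\operatorname{Var}_\mu\tilde\Phi_v\le O_P(1)\|v\|^2$. Lemma A.1, polarization and a diagonal argument over a countable dense subset of $\mathbb B$ give a subsequence and a bounded form $\mathcal V$ such that $\operatorname{Var}_\mu\tilde\Phi_v\to\mathcal V(v,v)$ in probability for all $v\in\mathbb B$. Inequality (17) for $2\tilde\Phi_v$ provides uniform integrability. So Lemma A.1 gives $\mathcal K(\tilde\Phi_v)\to\frac12\mathcal V(v,v)$.

*Uniformity.* For fixed $\varepsilon\in(0,1)$, the convexity of $\mathcal K$ and (17) give

$$\mathcal K(f+f')-\mathcal K(f)\le\varepsilon\,\mathcal K(f+f'/\varepsilon)\le C\varepsilon\langle|\nabla f|^2\rangle+C\varepsilon^{-1}\langle|\nabla f'|^2\rangle$$

for the clipped functions above. Since $|\nabla\tilde R_v|\le n^{-1/2+o(1)}$, adding $\tilde R_{v_n}$ changes $\mathcal K$ by $o_P(1)$. The same inequality shows that $v\mapsto\mathcal K(\tilde\Phi_v)$ is asymptotically equicontinuous on bounded sets. A finite net of $K$ completes the proof. □

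PROOF OF LEMMA 4. We condition on the outcomes and $V^0$, and use Gordon's inequality [10] in the form given in [24]. For compact index sets, a continuous $\phi$, and standard Gaussian $G,N,N'$,

$$\Pr\big(\min_x\max_y\{y^TGx+\phi(x,y)\}<t\big)\le2\Pr\big(\min_x\max_y\{|x|N^Ty+|y|N'^Tx+\phi(x,y)\}\le t\big).$$

(i) For $u\ge0$, let $D(a,u)^2$ be the infimum over $f$ in (5), with $uN$ in place of $N$. The function $D$ is continuous, and $D(a,u)\ge u\sqrt{\kappa^+}$ by scaling. Also $D(\pm1,0)>0$, because $V$ has a conditional density given $T$ and $\delta=1$. So $D(a,u)-u\sqrt\kappa$ has a positive minimum on the half circle $a^2+u^2=1$, $u\ge0$.

Let $x=aV^0+uN$. In the projection of $x$ onto $\mathcal C_n$ we may take $f\le\max|x_i|\le C\sqrt{\log n}$. Monotone functions with this bound have $\varepsilon$-bracketing entropy $O(\sqrt{\log n}/\varepsilon)$ [25], so the uniform law of large numbers applies. The residual $x^\circ$ of the projection therefore satisfies $|x^\circ|/\sqrt n\ge D(a,u)-o_P(1)$, uniformly on the half circle. It lies in the polar cone of $\mathcal C_n$, and $\max|x^\circ_i|\le C\sqrt{\log n}$.

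Let $\mathcal Y$ be the set of $y$ in the polar cone with $|y|\le\sqrt n$ and $\max|y_i|\le C\sqrt{\log n}$. Apply Gordon's inequality to

$$\min_{a^2+|b'|^2=1}\ \max_{y\in\mathcal Y}\ y^T(aV^0+Gb'),$$

treating each sign of $a$ separately. In the comparison problem, take $u=|b'|$ and $y=\sqrt n\,x^\circ/|x^\circ|$. This gives a value of at least $\sqrt n(|x^\circ|-u|N'|)\ge n/C$. So $\max_{\mathcal Y}y^TWb\ge n|b|/C$ for all $b$. The claim follows from $y^TWb\le\max|y_i|\,d_1(Wb,\mathcal C_n)$ and $|Wb|\le C\sqrt n|b|$.

(ii) Choose $a$ and $f$ for which the expectation in (5) is less than $\kappa$. By truncation we may take $f$ bounded. Let $x$ be the vector of the right-hand sides in (ii). Let $\mathcal Y$ be the set of unit vectors with $y_i\ge0$ for the censored subjects. By separation of convex sets, a solution $b^*=(a,b')$ with $|b'|\le1$ exists if

$$\min_{y\in\mathcal Y}\max_{|b'|\le1}\{y^TGb'-y^T(aV^0-x)\}\ge0 .$$

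Apply Gordon's inequality to $G^T$. The comparison value is at least

$$|N'|-\Big(\sum_i\big\{\delta_i(N_i+aV_i^0-x_i)^2+(1-\delta_i)(N_i+aV_i^0-x_i)_+^2\big\}\Big)^{1/2},$$

where $N\in R^n$ and $N'\in R^{p-1}$ are standard Gaussian. For small $\varepsilon$, the law of large numbers shows that this is positive with probability tending to one. □
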